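\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mg}{\mathcal G}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ball}{\mathcal B}
\newcommand{\mat}{\mathbf}
\newcommand{\smin}{\setminus}

\begin{document}

\title{Order dependence of percolation and matrix spectrum in NIB message passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The NIB-method is a version of generalized belief propagation that accounts for the loops of length at most $r+2$ in a network. When longer loops are present, it removes the overlaps between its regions one after another, in an order that its definition leaves free. We ask how much this order matters. The local spectral output is independent of it, for all symmetric matrices on a network, exactly when the network satisfies the equivalence class condition. On the lattice $\Z^d$, $d\geq2$, we prove a rearrangement theorem: for every $t\in[p_c,1]$ there are translation invariant orders for which, as $r\to\infty$, the predicted adjacency spectral density tends to the true one, the predicted percolation threshold tends to $t$, and the predicted percolating fraction tends to the true one above $t$. The case $t=p_c$ gives an explicit consistent choice. The obvious choices fail on $\Z^d$. Breadth-first and depth-first orders predict no percolation at any $p<1$ once $r\geq4$, and all but a fraction $O(1/r)$ of the translation invariant orders predict none even at $p=1$. On $\Z^2$, other orders predict percolation at a fixed $p<p_c$ for all large $r$.
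\end{abstract}

\maketitle

\section{Introduction}

\textbf{Belief propagation} (BP) replaces a global calculation on a network by a system of local equations \cite{mezard}. These are exact on trees. On other networks they still carry a guarantee for percolation, since the threshold they predict is a lower bound on the true one \cite{karrer,hamilton}.

Generalized BP \cite{yedidia} seeks more accuracy by treating whole regions exactly. The \textbf{KCN-method} \cite{cantwell,kirkley} builds its regions from the loops of length at most $r+2$ through each node, where $r$ is the \textbf{loop bound}. Hack's \textbf{NIB-method} \cite{hacknib} lowers the cost by using the intersections of these regions, and was applied to percolation and matrix spectra in \cite{hackperc}.

If the network has longer loops, the intersections may overlap. The NIB-method then runs through them and assigns each edge to the first one that contains it. No order is prescribed for this and, to our knowledge, the effect of the order has not been analyzed. We ask here \textbf{which answers the NIB-method can be made to give by changing only the order}. One might expect the ambiguity to fade as $r$ grows. We show that, on the hypercubic lattice, it does not.

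\subsection{Contribution}

We call a choice of all the orders a \textbf{schedule}, and we prove the following:
\begin{itemize}
\item On a bounded degree network, the local spectral output is independent of the schedule for all symmetric matrices if and only if the equivalence class condition holds (Theorem~\ref{thm:ecc}).
\item If every path of two edges lies on a loop of length at most $r+2$, then breadth-first and depth-first schedules predict no percolation for $p<1$ (Theorem~\ref{thm:search}). On $\Z^d$, a random translation invariant schedule predicts none for any $p\leq1$, with probability $1-O(1/r)$ (Theorem~\ref{thm:random}).
\item On $\Z^d$, every $t\in[p_c,1]$ is the limit of the predicted thresholds along some schedules that get the adjacency spectrum right. In particular, we give a schedule that is consistent for both problems (Theorem~\ref{thm:main}). This is our main result.
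\item On $\Z^2$, there are schedules whose predicted percolating fraction stays bounded away from zero at a fixed $p<p_c$ (Theorem~\ref{thm:below}).
\item On $\Z^d$, we characterize the schedules for which the adjacency spectrum converges to the true one (Theorem~\ref{thm:spec}).
\end{itemize}
Throughout, $d\geq2$. We use the equations of \cite{hackperc} with two corrections, which are stated in Section~\ref{sec:equations}.

\section{Target problems}

The network $\mg$ is simple, connected and of bounded degree, and it may be infinite. On the nearest neighbor lattice $\Z^d$, we write $|\cdot|$ for the $\ell^1$ norm, $\ball(y,m)$ for its balls, and $e_1,\dots,e_d$ for the standard basis.

\subsection{Percolation}

Edges are \textbf{occupied} independently with probability $p$. On $\Z^d$, let $\theta(p)$ be the probability that the cluster of the origin is infinite, and let $p_c=\sup\{p:\theta(p)=0\}$. We use the following known facts:
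\begin{itemize}
\item[(F1)] For $p<p_c$, the probability that $0$ and $y$ are connected decays exponentially in $|y|$. The function $\theta$ is continuous on $(p_c,1]$. If $d=2$, then $p_c=1/2$. See \cite{grimmett}.
\item[(F2)] A \textbf{crossing} of $\ball(y,m)$ is an occupied path inside it from $\ball(y,m/10)$ to its boundary. Call $\ball(y,m)$ \textbf{good} if it has a crossing, and at most one cluster of the configuration restricted to $\ball(y,m/2)$ meets both $\ball(y,m/5)$ and the boundary of $\ball(y,m/2)$. For $p>p_c$ and all large $m$, the ball is good with probability at least $1-e^{-\sqrt m}$ \cite[Proposition 1.3]{cmt}.
\end{itemize}

\subsection{Matrix spectra}

A \textbf{matrix on} $\mg$ is a real symmetric matrix $\mat A$ with bounded entries whose off-diagonal entries vanish outside the edges of $\mg$. Its \textbf{spectral measure} at $i$ is the probability measure with moments $[\mat A^m]_{ii}$. For finite $\mg$, the spectral density is the average of these measures. On $\Z^d$ we always take $\mat A$ to be the adjacency matrix, and we write $\mu$ for its spectral measure at the origin.

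\section{The NIB-method}

\subsection{Schedules}

A cycle is \textbf{short} if its length is at most $r+2$. The \textbf{primary neighborhood} $N_i$ is the subgraph formed by the edges at $i$ and the short cycles through $i$. Note that $j\in N_i$ if and only if $i\in N_j$. A \textbf{pair} is an ordered pair $(k,q)$ with $q\in N_k\smin\{k\}$. Its \textbf{base} is $k$ and its \textbf{intersection} is $N_{k\cap q}\equiv N_k\cap N_q$. A \textbf{schedule} consists of
\begin{itemize}
\item an \textbf{update order} $<_{i\cap j}$ on the pairs with base in $N_{i\cap j}$, for each set $\{i,j\}$ such that $(i,j)$ is a pair;
\item an \textbf{inference order} $<_i$ on the pairs with base $i$, for each node $i$.
\end{itemize}
These linear orders are the choices made in \cite{hacknib,hackperc} when constructing the maps $\overline{\mathcal P_{i\cap j}}$ and $\overline{\mathcal Q_i}$.

Given a pair $(k,q)$ in one of these orders, we delete from $N_{k\cap q}$ the edges of the intersections of all earlier pairs. In the update order $<_{i\cap j}$ we also delete the edges of $N_{i\cap j}$. The component of $k$ in what remains is the \textbf{block} of the pair, denoted by $B_{k\cap q\to\bullet}$, where $\bullet$ is $i\cap j$ or $i$ according to the order. The pair is \textbf{live} if its block has an edge, and \textbf{dead} otherwise.

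\subsection{Message passing equations}
\label{sec:equations}

For percolation, we only need the generating functions of \cite{hackperc} at $z=1$. If $\Gamma$ is the occupied cluster of $k$ within $B_{k\cap q\to\bullet}$, then the equations are
\begin{equation}
\label{eq:perc}
h_{k\cap q\to\bullet}=\Bigl\langle\prod_{s\in\Gamma\smin\{k\}}\ \prod_{v\in N_s\smin\{s\}}h_{s\cap v\to k\cap q}\Bigr\rangle_\Gamma,
\qquad
S_i(p)\equiv1-\prod_{j\in N_i\smin\{i\}}h_{i\cap j\to i}.
\end{equation}
We take the least solution with values in $[0,1]$. Thus, $S_i(p)$ is the predicted probability that $i$ is in the percolating cluster, and the \textbf{predicted threshold} is $\sup\{p:S_i(p)=0\}$.

For matrix spectra and $\operatorname{Im}z>0$, the equations are
\begin{equation}
\label{eq:spec}
H_{k\cap q\to\bullet}=\mat v^T(\mat D-\mat A')^{-1}\mat v,
\qquad
[\mat D]_{ss}=z-[\mat A]_{ss}-\sum_{v\in N_s\smin\{s\}}H_{s\cap v\to k\cap q},
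\end{equation}
and $H_i\equiv[\mat A]_{ii}+\sum_jH_{i\cap j\to i}$. The indices run over the nodes $s\neq k$ of the block and $\mat D$ is diagonal. The vector $\mat v$ holds the weights of the block's edges at $k$, and $\mat A'$ holds the weights of its other edges. We iterate from $H=0$.

These equations differ from the printed ones in \cite{hackperc} in two places:
\begin{itemize}
\item The percolation equations there refer to paths within the deleted edges. We use the edges that are not deleted, as is done in \cite{hacknib} and in the spectral part of \cite{hackperc}.
\item There, $[\mat D]_{ss}$ is a product of factors $z-H$. The sum in \eqref{eq:spec} is needed for exactness on trees. For instance, at a leaf of the star with three leaves, $H_i=(z-2/z)^{-1}$, whereas the product gives $O(z^{-2})$.
\end{itemize}

\subsection{The unfolding}

We adapt the computation tree of BP \cite{weiss,hamilton,timar}. Start with a copy of each block $B_{i\cap j\to i}$, and glue these \textbf{root copies} at their base, which becomes the \textbf{root}. Recursively, given a copy of a block of $(k,q)$, glue to each of its nodes $s\neq k$ a new copy of each $B_{s\cap v\to k\cap q}$, by its base. The result is the \textbf{unfolding} $T_i$. It projects to $\mg$ and inherits the entries of $\mat A$.

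\begin{lemma}
\label{lem:unfold}
For every schedule, the following hold.
\begin{itemize}
\item[(a)] Each walk from $i$ has at most one lift from the root. A cycle through $i$ has a closed lift if and only if it lies in a single block $B_{i\cap j\to i}$.
\item[(b)] $S_i(p)$ is the probability that the cluster of the root is infinite in percolation on $T_i$. For $p<1$, iterating \eqref{eq:perc} from any values in $[0,1-\varepsilon]$, $\varepsilon>0$, leads to the least solution.
\item[(c)] The iteration of \eqref{eq:spec} converges, and $(z-H_i(z))^{-1}=\int(z-x)^{-1}d\mu_i(x)$, where $\mu_i$ is the spectral measure of $T_i$ at the root.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The blocks that meet at a node of $T_i$ are edge-disjoint in $\mg$, so lifts are unique. A closed lift of a cycle is a cycle, and every cycle of $T_i$ lies in one copy.

(b) The copies whose base is in the cluster of the root form a multitype branching process, and \eqref{eq:perc} is its generating function recursion. The least solution consists of the extinction probabilities \cite{athreya}. If $p<1$, each individual is childless with probability bounded away from zero, since all edges at its base may be unoccupied. Hence, the generation sizes tend to $0$ or $\infty$ almost surely. The $n$th iterate is the expected product of the initial values over generation $n$, so it tends to the extinction probability.

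(c) Eq.~\eqref{eq:spec} is the Schur complement that eliminates the nodes $s\neq k$ of a copy together with their descendants. Thus, the iterates describe the resolvents of the successive truncations of the unfolding. The truncated operators are self-adjoint, uniformly bounded and strongly convergent, so their resolvents converge.
\end{proof}

In particular, the $m$th moment of the \textbf{predicted measure} $\mu_i$ is the total weight of the closed walks of length $m$ from $i$ that have a closed lift.

\subsection{When the schedule is irrelevant}

The \textbf{equivalence class condition} asks that $N_{k\cap q}=N_{i\cap j}$ for every pair $(i,j)$ and all distinct nodes $k,q\in N_{i\cap j}$. It holds if the loop bound is fulfilled \cite{kirkley,hacknib}. It turns out to be exactly what is needed for the method to be unambiguous.

\begin{theorem}
\label{thm:ecc}
Given $\mg$ and $r$, the following are equivalent:
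\begin{itemize}
\item[(i)] the equivalence class condition holds;
\item[(ii)] for every $i$, the unfolding $T_i$ and its projection do not depend on the schedule;
\item[(iii)] for every $i$ and every matrix on $\mg$, the measure $\mu_i$ does not depend on the schedule.
\end{itemize}
In this case, $S_i(p)$ does not depend on the schedule either.
\end{theorem}

\begin{proof}
Under (i), distinct intersections share at most one node. An intersection $N\neq N_{i\cap j}$ that meets $N_{i\cap j}$ does so at a unique node, and all the pairs that represent $N$ in $<_{i\cap j}$ have this base. The first of them has block $N$ and the others are dead. The same applies to the inference orders, and (ii) follows. By Lemma~\ref{lem:unfold}, (ii) implies (iii) and the last assertion.

Assume (iii), and take matrices with zero diagonal. The moments of $\mu_i$ are polynomials in the edge weights $a_e$, and their coefficients do not depend on the schedule. For a cycle $C$ through $i$, the monomial $\prod_{e\in C}a_e$ appears if and only if $C$ has a closed lift. For a self-avoiding path $\gamma$ from $i$, the monomial $\prod_{e\in\gamma}a_e^2$ appears if and only if $\gamma$ has a lift. Hence, neither property depends on the schedule.

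\emph{Step 1: a short cycle $C$ that shares an edge with $N_j$ lies in $N_j$.} Let $ii'$ be that edge, with $i\neq j$. If $<_i$ starts with $(i,i')$, then $C$ has a closed lift, because $C\subseteq N_{i\cap i'}$. So it also has one if $<_i$ starts with $(i,j)$. In that case, the block containing $ii'$ is the first one, and Lemma~\ref{lem:unfold}(a) gives $C\subseteq N_{i\cap j}$.

\emph{Step 2: the edges of an intersection.} Lying on a common short cycle generates an equivalence relation on the edges, whose classes we regard as connected subgraphs. By Step 1, $N_j$ is the union of the classes that contain $j$. If a class contains two nodes $i\neq j$, then any of its edges at $j$ lies in $N_i$, so it is $ij$ or lies on a short cycle through $i$. Thus, the class contains a path from $i$ to $j$ of length at most $(r+2)/2$. Two such paths from different classes would together contain a short cycle with edges from both, which is impossible. Therefore, the edges of $N_{i\cap j}$ form a single class $K$.

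\emph{Step 3: the nodes of an intersection.} Suppose that some node $k\in N_{i\cap j}$ is not in $K$. Let $K'\neq K$ be the class containing $j$ and $k$. Let $\gamma$ be a path in $K$ from $i$ to $j$ followed by an edge of $K'$; it is self-avoiding by Step 2. Let $<_i$ start with $(i,j)$. If $<_{i\cap j}$ starts with $(j,k)$, then $\gamma$ has a lift. If it starts with $(k,j)$, then no block with base $j$ in this order contains an edge of $K'$, and $\gamma$ has no lift. This contradiction shows that $N_{i\cap j}=K$. The same holds for any two distinct nodes of $K$, which is (i).
\end{proof}

\subsection{The hypercubic lattice}

On $\Z^d$, we assume $r\geq2$ and set
\begin{equation*}
R\equiv\lfloor r/2\rfloor+1,\qquad W\equiv\{y\in\Z^d:|y|\leq R\}\smin\{\pm Re_1,\dots,\pm Re_d\}.
\end{equation*}

\begin{lemma}
\label{lem:shape}
$N_k$ is the subgraph induced by $k+W$.
\end{lemma}

\begin{proof}
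Take $k=0$. Short cycles have length at most $2R$. A node on such a cycle through $0$ has norm at most $R$, and equality requires two different geodesics from $0$. So the node is in $W$. Conversely, let $ww'$ be an edge in $W$ parallel to $e_m$, with $|w'|=|w|+1$. If $w'$ is not on an axis, let $\gamma$ be a geodesic from $0$ to $w'-w'_me_m$. Otherwise $|w'|\leq R-1$, and we let $\gamma$ be an edge at $0$ orthogonal to $e_m$. In both cases, the boundary of the strip $\gamma+[0,w'_m]e_m$ is a short cycle through $0$ and $ww'$.
\end{proof}

In particular, an intersection $N_{i\cap j}$ contains all the edges at any node that is within distance $R-2$ of both $i$ and $j$. We call these nodes \textbf{interior}. Pairs with an interior base are always dead in $<_{i\cap j}$, but they still delete edges from later pairs.

\begin{lemma}
\label{lem:shield}
There is $c=c(d)>0$ such that, for large $R$ and every node $k\in N_{i\cap j}$, at least $cR^{2d}$ pairs have an interior base and an intersection containing all the edges at $k$. Consequently, any initial segment of an update order can be completed so that all later pairs are dead.
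\end{lemma}

\begin{proof}
The point $w=k/2+(i+j)/4$ is within distance $3R/4$ of $i$, $j$ and $k$. The lattice points within $R/8$ of $w$ are then within $R-2$ of these three nodes, and any two of them form a suitable pair. To complete an order, list first the remaining pairs with an interior base, and then the rest.
\end{proof}

If $<_0$ starts with $(0,j)$, we call $\Delta\equiv R-|j|$ the \textbf{depth} of the schedule.

\begin{lemma}
\label{lem:depth}
If $\Delta\geq1$, then the ball of radius $\Delta-1$ around the root of $T_0$ is a copy of $\ball(0,\Delta-1)$. Along any sequence of schedules with $\Delta\to\infty$, we have $\mu_0\to\mu$ weakly and $\limsup S_0(p)\leq\theta(p)$ for all $p$.
\end{lemma}

\begin{proof}
The first root copy contains $\ball(0,\Delta-1)$ by Lemma~\ref{lem:shape}, and lifts are unique. It follows that the moments of $\mu_0$ and $\mu$ agree up to order $2\Delta-2$. Moreover, $S_0(p)$ is at most the probability that the cluster of $0$ in $\Z^d$ reaches distance $\Delta-1$.
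\end{proof}

A schedule is \textbf{invariant} if it commutes with translations. We write $[k;x]$ for the pair $(k,k+x)$, call $\pm x$ its \textbf{type}, and set $\Lambda_x\equiv N_{0\cap x}$. An invariant schedule amounts to one inference order and one update order per type. It gives the same unfolding on every torus of side larger than $10R$, so the predictions below are also those made on large finite networks.

\section{Percolation via the NIB-method}

We first examine two obvious choices of schedule. We then prove the rearrangement theorem, and end with an error in the opposite direction.

\subsection{Search schedules}

A direct way to implement an update order is with two nested loops, an outer one over $k\in N_{i\cap j}$ and an inner one over $q\in N_k\smin\{k\}$. We speak of a \textbf{search schedule} if every update order has this form and
\begin{itemize}
\item each $k$, except the first one in each component of $N_{i\cap j}$, is adjacent to an earlier one;
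\item for each $k$, the first $q$ is adjacent to $k$.
\end{itemize}
This is the case if both loops are breadth-first or depth-first searches, with the inner one starting from $k$.

\begin{theorem}
\label{thm:search}
If every path of two edges in $\mg$ lies on a short cycle, then every search schedule gives $S_i(p)=0$ for all $i$ and all $p<1$.
\end{theorem}

\begin{proof}
If $k$ and $k'$ are adjacent, the hypothesis says that $N_{k\cap k'}$ contains all the edges at $k$ and at $k'$. Hence, only the first pair with a given base can be live. Moreover, if $k'$ is adjacent to an earlier base $k$, then $(k,k')$ has already deleted all the edges at $k'$. So each component of $N_{i\cap j}$ carries at most one live pair. Since blocks are connected, $T_i$ consists of finitely many chains of copies. In each copy, all the edges at the base are unoccupied with probability bounded away from zero, independently. Every infinite chain is therefore cut almost surely.
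\end{proof}

The hypothesis holds on $\Z^d$ for $r\geq4$, on the triangular lattice for $r\geq3$, and on every $2$-connected transitive graph for all large $r$.

\subsection{Random schedules}

\begin{theorem}
\label{thm:random}
On $\Z^d$, a uniformly random invariant schedule has a finite unfolding with probability at least $1-C/r$, where $C=C(d)$. On this event, $S_0(p)=0$ for all $p\in[0,1]$.
\end{theorem}

\begin{proof}
We may assume that $R$ is large. Draw an arrow from a type $\tau$ to a type $\tau'$ if the update order of $\tau$ has a live pair of type $\tau'$. That order contains $O(R^{d-1})$ pairs of type $\tau'$ whose base is not interior. To be live, such a pair must precede all the pairs that Lemma~\ref{lem:shield} provides for its base, which has probability $O(R^{-2d})$. Thus, each arrow is present with probability $O(R^{-d-1})$.

There are $O(R^d)$ types, and arrows out of different types are independent. The expected number of directed cycles, including those of length one, is then at most $\sum_{m\geq1}(C'/R)^m=O(1/R)$. If there is none, then chains of copies of live blocks have bounded length, and $T_0$ is finite.
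\end{proof}

\subsection{The rearrangement theorem}

\begin{theorem}
\label{thm:main}
Let $d\geq2$ and $t\in[p_c,1]$. There are invariant schedules on $\Z^d$, one for each large $r$, such that, as $r\to\infty$,
\begin{itemize}
\item[(a)] for each $p<t$, eventually $S_0(p)=0$;
\item[(b)] for each $p>t$, $S_0(p)\to\theta(p)$;
\item[(c)] $\mu_0\to\mu$ weakly.
\end{itemize}
In particular, the predicted threshold tends to $t$.
\end{theorem}

We will make the unfolding alternate between large blocks with $n$ exits and chains that are crossed with probability about $p^\ell$. The threshold is then located where $np^\ell$ is of order one.

\textbf{The schedule.} Let $n\equiv\lfloor R/4\rfloor$, fix $1\leq\ell\leq R-2$, and set $f(y)\equiv y_1+y_2$. We use the following types, which are all distinct:
\begin{itemize}
\item the \textbf{hub} $e_1$;
\item the \textbf{relays} $x_a\equiv-ae_1-(R-1-a)e_2$, for $1\leq a\leq\ell$;
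\item the \textbf{masks} $g_e\equiv(R-1)e-e_1$, for $e\in\{\pm e_2,\dots,\pm e_d\}$.
\end{itemize}
The \textbf{exits} are the nodes $k_b\equiv(R-b)e_1-be_2$, for $1\leq b\leq n$. Lemma~\ref{lem:shape} gives three facts:
\begin{itemize}
\item[(G1)] $k_b\in\Lambda_{e_1}$, $k_b+e_1\notin\Lambda_{e_1}$ and $f(k_b)=R-2b$.
\item[(G2)] $\Lambda_{x_a}$ contains the edge from $0$ to $e_1$. It lies in $\{f\leq1\}$, since $f(y)\leq f(x_a)+|y-x_a|$ and $f(x_a)=1-R$.
\item[(G3)] The edges of $\Lambda_{g_e}$ at $0$ are exactly those to $e$ and to $-e_1$.
\end{itemize}
The update order $<_{0\cap x}$ begins with the following list:
\begin{itemize}
\item for the hub, $[k_n;x_1],[k_{n-1};x_1],\dots,[k_1;x_1]$;
\item for $x_a$ with $a<\ell$, all the pairs $[e_1;g_e]$, followed by $[e_1;x_{a+1}]$;
\item for $x_\ell$, the single pair $[e_1;e_1]$;
\item for every other type, including the masks, the empty list.
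\end{itemize}
We complete each order by Lemma~\ref{lem:shield}, so that all unlisted pairs are dead. The inference order starts with $[0;e_1]$.

\textbf{Its unfolding.} The only root copy with an edge is the whole of $\Lambda_{e_1}$. We now follow the copies attached to an exit $k_b$.
\begin{itemize}
\item The block of $[k_b;x_1]$ contains the edge from $k_b$ to $k_b+e_1$. Indeed, this edge is not in $\Lambda_{e_1}$, and the earlier intersections lie in $\{f\leq f(k_b)-1\}$ by (G1) and (G2).
\item The block of $[e_1;x_{a+1}]$ has exactly one edge at its base. The edge from $e_1$ to $2e_1$ survives by (G2) and (G3), and the masks delete all the others. This edge leads directly to the base of the next copy in the chain. No live block is attached to a mask.
\item Translate the hub pair $[e_1;e_1]$ so that its base is $0$. By (G2), the deleted edges lie in $\{f\leq0\}$. Let $\Lambda^+$ consist of the edge from $0$ to $e_1$ and the edges of $\Lambda_{e_1}$ within $\{f\geq1\}$. Then no edge of $\Lambda^+$ is deleted.
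\end{itemize}
Hence, the exit $k_b$ is connected to the base of the next hub with some probability
\begin{equation}
\label{eq:chain}
\pi_b\in[p^\ell,p^{\ell-1}],
\end{equation}
independently for different exits. Apart from the root copy, all hub copies are alike, and those that are reached form a Galton--Watson process. The cluster of the root is infinite if and only if it reaches infinitely many hubs.

We need to know that a hub reaches many exits. Let $Z$ and $Z^+$ be the numbers of exits connected to $0$ within $\Lambda_{e_1}$ and $\Lambda^+$, respectively. The next proof uses the standard techniques of chaining and sprinkling \cite{grimmett}.

\begin{lemma}
\label{lem:exits}
Let $p>p_c$ and $0<\delta<1/10$. There is $\varepsilon>0$ such that, for all large $R$,
\begin{equation*}
\Prob_p(Z^+\geq\varepsilon n)\geq\varepsilon,\qquad\Prob_p(Z\geq\varepsilon n)\geq\theta(p)-5\delta.
\end{equation*}
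\end{lemma}

\begin{proof}
By (F1), choose $p'\in(p_c,p)$ with $\theta(p')\geq\theta(p)-\delta$. We first occupy edges with probability $p'$. We then sprinkle, that is, we occupy each remaining edge with probability $\eta=(p-p')/(1-p')$.

\emph{Step 1: a cluster that comes close to most nodes.} The convex set $\Omega=\{y\in\mathbb R^d:|y|\leq R-2,\ f(y)\geq1\}$ induces a subgraph of $\Lambda^+$. It contains the ball of radius $R/4$ around $w=\lfloor R/2\rfloor e_1$. Fix a large constant $J$ and a node $y\in\Omega$. For $J\leq m\leq R$, let $y^{(m)}$ be a lattice point closest to $y+(m/R)(w-y)$, and let $\ball_m=\ball(y^{(m)},\lfloor m/5\rfloor)$. By convexity, $\Omega$ contains the ball of radius $m/4$ around the unrounded point, so $\ball_m\subseteq\Omega$.

Consecutive centers are at distance at most $d+2$. A crossing of $\ball_m$ therefore starts within one fifth, and ends beyond one half, of the radius of $\ball_{m+1}$. So, if all these balls are good at $p'$, their crossings lie in one cluster of $\Omega$.

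The last ball $\ball_R$ does not depend on $y$. If it is good, let $\mathcal C$ be the $p'$-cluster of $\Omega$ containing its crossings, and otherwise let $\mathcal C=\emptyset$. Call $y$ \textbf{close} if it is within distance $3J$ of $\mathcal C$. Since $\ball_J\subseteq\ball(y,3J)$, (F2) gives
\begin{equation*}
\Prob(y\text{ is not close})\leq\sum_{m\geq J}e^{-\sqrt{\lfloor m/5\rfloor}}\leq\delta
\end{equation*}
for a choice of $J$ that does not depend on $y$ or $R$.

\emph{Step 2: attaching the exits.} The nodes $k_b-2e_1$ lie in $\Omega$. By Markov's inequality, at least half of them are close with probability at least $1-2\delta$. If $k_b-2e_1$ is close, then $\Lambda^+$ contains a path of length at most $L=3J+2$ from $k_b$ to $\mathcal C$. To see this, take two steps to $k_b-2e_1$, and continue along a geodesic whose norm-decreasing steps come first. This geodesic stays in $\{|y|\leq R-2\}$, and $f\geq R/2-L$ along the whole path.

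Exits whose indices agree modulo $L+1$ are more than $2L$ apart. Thus, at least $n/(2L+2)$ of these paths are disjoint. After sprinkling, they are fully occupied independently, each with probability at least $\eta^L$. Set $\varepsilon=\eta^L/(4L+4)$. With conditional probability $1-o(1)$, at least $\varepsilon n$ exits are then connected to $\mathcal C$ within $\Lambda^+$.

\emph{Step 3: attaching the origin.} The node $e_1$ is close with probability at least $1-\delta$. In that case, $\Lambda^+$ contains a path of length at most $L$ from $0$ to $\mathcal C$: step to $e_1$, and follow a geodesic whose $f$-increasing steps come first. This path is disjoint from those of Step 2, so
\begin{equation*}
\Prob_p(Z^+\geq\varepsilon n)\geq(1-3\delta-o(1))\,\eta^L\geq\varepsilon.
\end{equation*}

For $Z$, suppose that, at $p'$, the node $e_1$ is close, the cluster of $0$ is infinite and $\ball(0,\lfloor R/2\rfloor)$ is good. The cluster $\mathcal C$ meets $\ball(0,3J+1)$ and leaves $\ball(0,R/4)$. By goodness, it is connected to $0$ inside $\ball(0,R/4)\subseteq\Lambda_{e_1}$. Together with Step 2, this gives $\Prob_p(Z\geq\varepsilon n)\geq\theta(p')-3\delta-o(1)$.
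\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the schedule above with
\begin{equation*}
\ell\equiv\begin{cases}1&\text{if }t=p_c,\\ \lceil\log n/\log(1/t)\rceil&\text{if }p_c<t<1,\\ R-2&\text{if }t=1.\end{cases}
\end{equation*}
Its depth is $R-1$. Hence, Lemma~\ref{lem:depth} gives (c) and $\limsup S_0(p)\leq\theta(p)$.

Let $p<t$. By \eqref{eq:chain}, the mean offspring of a hub is at most $p^{\ell-1}\sum_b\Prob_p(0\leftrightarrow k_b)$. If $t=p_c$, this tends to zero by (F1), since $|k_b|=R$. If $t>p_c$, it is at most $np^{\ell-1}$, which tends to zero by the choice of $\ell$. This proves (a).

Let $p>t$, so that $np^\ell\to\infty$, and take $\delta,\varepsilon$ as in Lemma~\ref{lem:exits}. The survival probability from the base of a non-root hub is the largest fixed point in $[0,1]$ of the increasing function
\begin{equation*}
F(\zeta)=1-\Bigl\langle\prod_{b:\,k_b\text{ is reached}}(1-\pi_b\zeta)\Bigr\rangle\geq\varepsilon\bigl(1-e^{-\varepsilon np^\ell\zeta}\bigr).
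\end{equation*}
For large $R$ we have $F(\varepsilon/2)\geq\varepsilon/2$, so this probability is at least $\varepsilon/2$. Applying Lemma~\ref{lem:exits} to the root copy, we obtain
\begin{equation*}
S_0(p)\geq(\theta(p)-5\delta)\bigl(1-e^{-\varepsilon^2np^\ell/2}\bigr).
\end{equation*}
Letting $r\to\infty$ and then $\delta\to0$ proves (b).
\end{proof}

The consistent schedule, $\ell=1$, has nonempty lists for only two types and requires no knowledge of $p_c$. For $p_c<t<1$, the limit curve has a spurious jump from $0$ to $\theta(t)$.

\subsection{Percolation below the threshold}

The previous errors are all due to lost edges. The unfolding also repeats edges, and this effect can prevail.

\begin{theorem}
\label{thm:below}
On $\Z^2$, there are $p_0<p_c$ and $c>0$ such that, for every large $r$, some invariant schedule has $S_0(p_0)\geq c$.
\end{theorem}

\begin{proof}
We use the coordinates $(u,v)=(y_1+y_2,y_1-y_2)$. Nodes have $u\equiv v\pmod2$, steps are $(\pm1,\pm1)$, and $W$ is the square $[-R,R]^2$ without its corners. Let $x$ be the node $(1-R,v_0)$ with $v_0\in\{0,1\}$. Then $\Lambda_x\subseteq\{u\leq1\}$, and these two graphs agree within distance $R/2$ of the origin. Let $\bar x$ be the image of $x$ under the reflection that exchanges $u$ and $v$.

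Fix an integer $M\geq2$. The update order of $\bar x$ begins with the pairs $[(2a-1,1);x]$, for $a=1,\dots,M$. That of $x$ begins with the reflected list, whose bases are $(1,2a-1)$. The inference order starts with $[0;x]$, and all other choices are arbitrary.

Translate a listed pair of type $x$ so that its base is the origin. The deleted edges lie within $\{v\leq0\}$ or within $\{u\leq-1\}$. For large $R$, its block therefore contains the chain of $M$ squares with corners
\begin{equation*}
(0,2a-2),\quad(\pm1,2a-1),\quad(0,2a),\qquad1\leq a\leq M.
\end{equation*}
If the pair is first in its list, then the block also contains the detour $(-1,1),(-2,2),(-1,3),(0,2)$. The first root copy contains both as well, and the reflected statements hold for $\bar x$. Keeping only these edges, we get a branching process that does not depend on $r$. It has two kinds of individuals, the first pairs and the later ones.

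Take $p=1/2$. In a single square, the bottom corner is connected to the right corner with probability $p+(1-p)p^3=9/16$, and to the top corner with probability $1-(1-p^2)^2=7/16$. So the chain connects $0$ to $(1,2a-1)$ with probability $(9/16)(7/16)^{a-1}$. For $a=1$, the detour adds at least $2^{-7}$. This is the probability that the five edges from $0$ to $(1,1)$ through the detour are occupied while the other two edges of the first square are not. The mean matrix is thus entrywise at least
\begin{equation*}
\begin{pmatrix}\frac9{16}+2^{-7}&\frac7{16}-(\frac7{16})^M\\[2pt] \frac9{16}&\frac7{16}-(\frac7{16})^M\end{pmatrix}.
\end{equation*}
As $M\to\infty$, this tends to a positive stochastic matrix with one entry increased, whose Perron root exceeds $1$. Fix $M$ so that the root exceeds $1$. By continuity, the root of the mean matrix exceeds $1$ at some $p_0<1/2$. There the process survives with some probability $c>0$ \cite[Chapter V]{athreya}, and Lemma~\ref{lem:unfold}(b) concludes the proof.
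\end{proof}

\section{Matrix spectrum via the NIB-method}

For the spectrum of $\Z^d$, the update orders play no role in consistency. Only the first pair of the inference order does.

\begin{theorem}
\label{thm:spec}
Take any schedule on $\Z^d$, with $r\geq2$ and depth $\Delta$. The moments of $\mu_0$ and $\mu$ agree up to order $2\Delta-2$, and the moment of order $2\Delta+6$ of $\mu_0$ is smaller than that of $\mu$ by at least one. Hence, along any sequence of schedules, $\mu_0\to\mu$ weakly if and only if $\Delta\to\infty$.
\end{theorem}

\begin{proof}
The agreement and the sufficiency follow from Lemma~\ref{lem:depth}. Let $(0,j)$ be the first pair. Let $e$ be a unit lattice vector with $e\cdot j>0$, and let $e'$ be one orthogonal to it. The boundary of the rectangle $[-\Delta-1,1]e+[0,1]e'$ is a cycle of length $2\Delta+6$. It contains the edge from $0$ to $e$, which is in the first block. It also contains the node $-(\Delta+1)e$, which is at distance $R+1$ from $j$ and so is not in that block. By Lemma~\ref{lem:unfold}(a), this cycle has no closed lift, and it is missing from the moment.

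All the measures are supported in $[-2d,2d]$, so weak convergence implies convergence of each moment. This rules out any subsequence with constant $\Delta$.
\end{proof}

We note two consequences:
\begin{itemize}
\item Any sequence of schedules with $\mu_0\to\mu$ has $\limsup S_0(p)\leq\theta(p)$, by Lemma~\ref{lem:depth}. Among these sequences, the points at which a limit of the curves $S_0$ can start to be positive are thus confined to $[p_c,1]$. In this sense, the range in Theorem~\ref{thm:main} is optimal.
\item A random invariant schedule has $\Prob(\Delta\leq m)=O((m+1)/R)$, so $\mu_0\to\mu$ in probability. In view of Theorem~\ref{thm:random}, a correct spectral density gives no assurance about the percolation output of the same schedule.
\end{itemize}

\section{Conclusion}

Unless the equivalence class condition holds, the schedule is part of the definition of the NIB-method. On $\Z^d$, it can place the limiting threshold anywhere in $[p_c,1]$. Search schedules and most invariant schedules lose the transition altogether for large $r$, while an explicit schedule recovers the threshold, the spectrum and, away from $p_c$, the percolating fraction. None of this affects the networks with a fulfilled loop bound.

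Our results relate to earlier work as follows:
\begin{itemize}
\item For standard BP, the interpretation of the percolation equations on an infinite tree is known \cite{hamilton,timar}, and it was used in \cite{allard} to explain their errors. Hiraoka \cite{hiraoka} observed that the messages are trivial if their dependency graph has no cycles, which is the last step in our proof of Theorem~\ref{thm:random}. Every self-avoiding path lifts to the BP tree, and this is why BP bounds the threshold. Paths need not lift to the NIB unfolding, and Theorems~\ref{thm:main} and~\ref{thm:below} show that the predicted threshold is, in general, neither a lower nor an upper bound.
\item Wang and Du \cite{wang} count the node pairs that violate the equivalence class condition, and find numerically that their proportion tracks the error of a related ensemble-level method. Theorem~\ref{thm:ecc} gives the absence of violations an exact meaning for the NIB-method.
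\end{itemize}

We leave the following questions open:
\begin{itemize}
\item What is the smallest limit of predicted thresholds on $\Z^d$, over all schedules? It is at least $1/(2d-1)$, since the unfolding has degree at most $2d$. We have shown that it is below $p_c$ only for $d=2$.
\item Does every transitive graph admit schedules whose predicted thresholds converge to the true one? Our construction relies on the flat faces of lattice balls.
\end{itemize}

\end{document}
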